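# On the Cost of Counterfactual Explanations under Predictive Multiplicity: A Dimension-Free Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual recommendation that must convince several classifiers at once can be arbitrarily more expensive than convincing each of them separately. The cost guarantee of Pawelczyk, Broelemann and Kasneci (2020) excludes this by *assuming* an error bound with an unspecified constant. We prove that such a bound holds automatically for most individuals. Take any $k$ classifiers with convex acceptance regions, and any data distribution that contains Gaussian noise of level $\sigma$. For all but a $\delta$ fraction of individuals, the joint cost, capped at $\sigma$, is at most $170\sqrt{k\log(20/\delta)}/\delta$ times the largest single-model cost. This factor involves neither the dimension nor a condition number, and both $\sqrt k$ and $1/\delta$ are necessary. In expectation, the capped joint cost is at most $8$ times the sum of the single-model costs. For Gaussian data and models that each accept half of the population, the cap disappears and the constant is $2$. The proofs rest on a correlation inequality for the Laplace transform of the squared cost. It contains Royen's Gaussian correlation inequality and a recent mean-square distance inequality as limiting cases.

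## 1 INTRODUCTION

A counterfactual explanation tells a rejected individual what to change in order to be accepted (Wachter et al., 2017; Ustun et al., 2019). When several classifiers fit the data about equally well (Breiman, 2001; Marx et al., 2020), reliable advice should work for all of them. How much more does such advice cost?

**An assumption with an unknown constant.** Pawelczyk et al. (2020) formalized this question as the *cost of counterfactual multiplicity*: the distance from an individual to the intersection of the acceptance regions. Their bound on it starts from an error bound in the sense of Pang (1997). The assumption is that someone who nearly satisfies each model is near a point that satisfies all of them.

In the worst case this fails. Two halfspaces can meet in a thin wedge, and a point can almost touch both while lying far from the wedge. Two questions follow.

- (a) How many individuals can be caught in such a position?
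- (b) Can the expected joint cost be bounded by auditing one model at a time?

**Our contributions.** We answer both questions for convex acceptance regions and Euclidean costs.

- **An error bound for individuals.** Gaussian noise in the data makes the error bound true, up to the noise level, with high probability and with a dimension-free constant (proposition 1). The classifiers may be chosen adversarially. They need not be symmetric or accurate, and their acceptance regions need not intersect.
- **Expected costs with absolute constants.** We bound the expected joint cost by the sum of the single-model costs, with no condition number and no discrepancy term (proposition 2).
- **A correlation inequality for costs.** For Gaussian data and symmetric regions, the squared joint cost is dominated, in the Laplace transform order, by a sum of *independent* squared single-model costs. A general form needs no symmetry (proposition 3).

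**Structure.** Section 2 reviews earlier work and section 3 states the guarantees. Section 4 examines their tightness, and section 5 concludes. The proofs of the propositions are in the appendix.

## 2 RELATED WORK

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $G$ for a standard Gaussian vector, $g$ for a standard normal variable and $\Phi$ for its distribution function. Classifier $i\in\{1,\dots,k\}$ accepts a nonempty closed set $A_i\subseteq\mathbb R^d$.

Unless stated otherwise, **each $A_i$ is convex**. This covers linear classifiers, concave scores and conjunctions of any number of them. With $A^*=\bigcap_iA_i$, the costs are

$$c_i(x)=\operatorname{dist}(x,A_i),\qquad c_{\max}(x)=\max_i c_i(x),\qquad c^*(x)=\operatorname{dist}(x,A^*).$$

We set $c^*=\infty$ if $A^*$ is empty.

**Counterfactuals for several models.** Algorithms exist for finite sets of networks (Leofante et al., 2023), for ellipsoidal sets of near-optimal models (Turbal et al., 2025) and for heterogeneous models under a budget (Jabbari, 2026). Jiang et al. (2024) survey the area. These works compute robust recommendations, whereas we bound the cost of the best one.

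### 2.1 Error Bound Approaches

**Definition 1 (Error bound).** The error bound holds at $x$ with constant $\alpha$ if $c^*(x)\le\alpha\,c_{\max}(x)$.

If scores are normalized to be signed distances, this is the first inequality in assumption 1 of Pawelczyk et al. (2020), with exponent one.

For intersecting polyhedra, Hoffman (1952) gives a finite $\alpha$, which can be arbitrarily large. If $A^*$ contains a ball with centre $x_0$ and radius $\rho$, one can take $\alpha=|x-x_0|/\rho$ (cf. Robinson, 1975). For standard Gaussian data and constant $\rho$, this is at least of order $\sqrt d$. Smoothed analysis controls condition numbers by perturbing the *constraints*, with dimension-dependent bounds (Dunagan et al., 2011). We leave the constraints untouched.

### 2.2 Gaussian Approaches

**Definition 2 (Smoothed data).** A random vector $X$ is *$\sigma$-smoothed* if it is distributed as $M+\sigma G$, where $M$ is an arbitrary random vector independent of $G$.

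Examples are the latent code of a variational autoencoder and the output of any generator with isotropic Gaussian observation noise. A $\sigma$-smoothed vector is $s$-smoothed for every $s\le\sigma$.

For origin-symmetric convex sets, Royen (2014) proved that $P(G\in A^*)\ge\prod_iP(G\in A_i)$. Nakamura and Tsuji (2025) extended this to sets with a common Gaussian barycentre. These results concern acceptance rates.

The closest work is the preprint *Convex-order Minorants and Gaussian Correlation Inequalities* (2026). Its corollary 4 gives $\mathbb E\,c^*(G)^2\le\sum_i\mathbb E\,c_i(G)^2$ when the projection of $G$ onto each $A_i$ has mean zero. It also observes that this inequality can fail pointwise. We attribute the case $\lambda=0$ of proposition 3 to that work, and the limit $\lambda\to\infty$ to Royen and to Nakamura and Tsuji.

To our knowledge, the other values of $\lambda$, the pointwise guarantee and the bounds for arbitrary smoothed data are new. Proposition 1 combines the case $\lambda=0$ with a localization argument. Proposition 2 uses $\lambda>0$.

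The proof of proposition 3 is a maximum principle along the heat flow, in the spirit of Borell (2003). The flow equation has the form known in physics from Wetterich (1993), and the trace inequality is a special case of Rotfel'd (1969).

## 3 COST GUARANTEES

### 3.1 Cost of Multiplicity for an Individual

We begin with our main result.

**Proposition 1 (Dimension-free error bound).** *Let $X$ be $\sigma$-smoothed and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\min\{c^*(X),\sigma\}\le\alpha\,c_{\max}(X),\qquad \alpha=\frac{170\sqrt{k\log(20/\delta)}}{\delta}.$$

The proof is in appendix A. Outside the exceptional $\delta$ fraction, anyone whose single-model costs are below $\sigma/\alpha$ has a jointly valid recommendation, and it costs at most $\alpha\,c_{\max}$. The number of constraints defining each $A_i$ plays no role.

**Corollary 1 (Piecewise convex models).** *If $A_i$ is a union of $N_i$ closed convex sets, proposition 1 holds with $\delta/\prod_iN_i$ in place of $\delta$ in the formula for $\alpha$.*

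To see this, take a union bound over all choices of one piece per model, and use the pieces nearest to $X$. The corollary covers tree ensembles and ReLU networks, although their number of pieces can be very large.

### 3.2 Expected Cost of Multiplicity

On average, the factor $1/\delta$ is not paid.

**Proposition 2 (Bounding expected costs).** *Let $0<q\le2$.*

*(a) If $X$ is $\sigma$-smoothed, then*

$$\mathbb E\min\{c^*(X),\sigma\}^q\le8\sum_{i=1}^k\mathbb E\min\{c_i(X),\sigma\}^q.$$

*(b) If $X\sim N(\mu,\sigma^2I)$ and $P(X\in A_i)\ge\frac12$ for all $i$, then*

$$\mathbb E\,c^*(X)^q\le2\sum_{i=1}^k\mathbb E\,c_i(X)^q.$$

The proof is in appendix B. Part (b) with $q=1$ has two consequences for the quantities studied by Pawelczyk et al. (2020).

- **Negative surprise is bounded.** Their cost $\overline{cost}$ averages over rejected individuals. Since $P(X\notin A^*)\ge P(X\notin A_i)$, two classifiers $f_1,f_2$ satisfy
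$$\overline{cost}(f_1,f_2)\le2\,\overline{cost}(f_1)+2\,\overline{cost}(f_2).$$
For two equally costly models, their inverse cost of negative surprise is therefore at least $1/4$.
- **Convex plausibility constraints are cheap.** Let $A_1$ be an acceptance region and $A_2$ a convex region of plausible inputs. Requiring plausibility then at most doubles the expected cost, up to the additive term $2\,\mathbb E\operatorname{dist}(X,A_2)$.

**Remark 1.** Propositions 1 and 2(a) remain true when some inputs are immutable. Conditionally on those inputs, the remaining ones are $\sigma$-smoothed and the slices of the $A_i$ are convex. If a slice is empty, the conditional bounds are trivial.

### 3.3 The Distribution of Costs

Both results come from a cost functional that is subadditive under intersections.

**Definition 3 (Risk-adjusted cost).** For a closed convex set $A$, a number $\lambda>-1$ and $y,m\in\mathbb R^d$, let

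$$R_\lambda(A;y)=-\frac2\lambda\log\mathbb E\,e^{-\lambda\operatorname{dist}(y+G,A)^2/2},\qquad S_\lambda(A;m)=\sup_{y}\Big\{R_\lambda(A;y)-\frac{|y-m|^2}{1+\lambda}\Big\}.$$

For $\lambda=0$, set $R_0(A;y)=\mathbb E\operatorname{dist}(y+G,A)^2$.

Thus $R_\lambda$ is the squared cost for a population centred at $y$. Positive $\lambda$ emphasizes individuals with low costs, and negative $\lambda$ those with high costs. The functional $S_\lambda$ takes the worst centre, discounted by its distance from a reference point $m$.

**Proposition 3 (Correlation inequality for costs).**

*(a) For all $\lambda>-1$ and $m\in\mathbb R^d$,*

$$S_\lambda(A^*;m)\le\sum_{i=1}^kS_\lambda(A_i;m).$$

*(b) If $A$ is nonempty and $A=-A$, then $S_\lambda(A;0)=R_\lambda(A;0)$. Hence, for origin-symmetric $A_1,\dots,A_k$ and $\lambda>0$,*

$$\mathbb E\,e^{-\lambda c^*(G)^2/2}\ge\prod_{i=1}^k\mathbb E\,e^{-\lambda c_i(G)^2/2}.\tag{1}$$

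*For $-1<\lambda<0$, the reverse inequality holds.*

The proof is in appendix C. Letting $\lambda\to\infty$ in (1) gives Royen's inequality, and $\lambda\to0$ gives the mean-square inequality. Equality holds when the models depend on disjoint sets of inputs.

## 4 EXAMPLES

We now examine which features of the guarantees are needed. Throughout this section, $X=G$ and $\sigma=1$.

**On the cap and the factor $1/\delta$.** Let $A_1=(-\infty,-\varepsilon]$ and $A_2=[\varepsilon,\infty)$. Then $c^*=\infty$ and $c_{\max}=|X|+\varepsilon$. So the cap cannot be dropped, and the acceptance rate $1/2$ in proposition 2(b) cannot be lowered. As $\varepsilon\to0$, the capped error bound fails with probability tending to $2\Phi(1/\alpha)-1$. Hence $\alpha$ must be at least of order $1/\delta$.

**On the factor $\sqrt k$.** Split the inputs into blocks $x^{(1)},\dots,x^{(k)}$ of size $\lceil N/P(|g|>t)\rceil$, and let $A_i=\{\|x^{(i)}\|_\infty\le t\}$. Then $(c^*)^2=\sum_ic_i^2$.

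As $t\to\infty$, the overshoots $t(|X^{(i)}_j|-t)$ in each block converge to a Poisson process with intensity $Ne^{-v}dv$. So the $t^2c_i^2$ converge to independent variables with mean $2N$ and variance $24N$. Taking $N$ large and then $t$ large makes $c^*<1$ and $c^*/c_{\max}\ge0.99\sqrt k$ with probability close to one.

**On the constant $2$.** Let $u_1,\dots,u_k$ be the vertices of a centred regular simplex in $\mathbb R^{k-1}$, and let $A_i=\{u_i\cdot x\ge0\}$. Then $A^*=\{0\}$, so $\mathbb E(c^*)^2=k-1$, while $\sum_i\mathbb E\,c_i^2=k/2$. For $q=2$, no constant below $2$ works for all $k$.

**On convexity.** Let $A_1=[0,\infty)\cup\varepsilon\mathbb Z$ and $A_2=[0,\infty)\cup(\varepsilon\mathbb Z+\varepsilon/2)$. The models agree on almost every individual and $c_{\max}\le\varepsilon$, yet $c^*(x)=\max\{-x,0\}$. Keeping only the grid points in $[-1,0]$ shows that $\alpha$ in corollary 1 must grow at least linearly with the number of pieces per model.

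**On sparsity-inducing costs.** Let $A_1=\{x_1\ge0\}$ and $A_2=\{x_1\le d^{-1/2}\sum_{j\ge2}x_j\}$. Each accepts half of the population and has expected $\ell_1$ cost below $1$. Their intersection lies in $\{\sum_{j\ge2}x_j\ge0\}$, so the expected joint $\ell_1$ cost is at least $\sqrt{(d-1)/2\pi}$. Proposition 2(b) therefore has no dimension-free $\ell_1$ analogue.

**On the Laplace order.** Inequality (1) cannot be upgraded to stochastic domination. Take two blocks as above with $N=1$, add a shared input $x_0$, and let $A_i=\{\|x^{(i)}\|_\infty+|x_0|/t\le t\}$. An optimal recommendation moves $x_0$ by $O_P(1/t)$, which does not affect the limits of the rescaled costs.

Thus $t^2(c^*)^2$ converges to a sum of two compound Poisson variables with the same random intensity $e^{|X_0|}$. For independent single-model costs, the two intensities are independent. The two limits have the same finite mean but different mass at zero, so they are not stochastically ordered. Domination therefore fails for large $t$.

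## 5 CONCLUSION

For convex acceptance regions and noisy data, the error bound behind cost guarantees under multiplicity need not be assumed. Up to the noise level, it holds for most individuals with a dimension-free constant, and expected costs can be audited one model at a time.

The guarantees concern finitely many models and Euclidean costs. We have not determined whether the factor $\sqrt{\log(1/\delta)}$ is needed, or whether $\sqrt k$ and $1/\delta$ must multiply. A further question remains open: *does a dimension-free error bound hold for all isotropic log-concave data?*

# Appendix

Appendices A and B use proposition 3, which is proved independently in appendix C. Standard facts are collected in appendix D.

## A Proof of proposition 1

### A.1 A local statement

We first show that if sufficiently many individuals nearly satisfy every model, then the whole population is close to the intersection.

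**Lemma 1.** *Let $v>0$ and suppose that $\pi_0:=P(c_{\max}(G)\le v)\ge2v$. Then*

$$\mathbb E\,c^*(G)^2\le kB^2,\qquad B=\sqrt{2\log(2/\pi_0)}+v.$$

*Proof.* Let $Y$ be distributed as $G$ conditioned on $c_{\max}(G)\le v$, and put $m=\mathbb EY$. Fix $i$ and $y\in\mathbb R^d$, and write $y=|y|\theta$ with $|\theta|=1$.

The variable $\theta\cdot Y$ has a density bounded by $b=1/(\pi_0\sqrt{2\pi})$. Let $t$ be a median of it, and let $Y_\theta$ be $Y$ conditioned on $\theta\cdot Y\ge t$. Then

$$\theta\cdot(\mathbb EY_\theta-m)=\mathbb E|\theta\cdot Y-t|\ge\int_0^\infty(1-2b\tau)_+\,d\tau=\frac{\pi_0\sqrt{2\pi}}4\ge v.$$

Let $Z$ be the projection of $Y_\theta$ onto $A_i$. Since $|Z-Y_\theta|\le v$, we obtain $y\cdot\mathbb EZ\ge y\cdot m$.

The vector $Y_\theta$ is a standard Gaussian conditioned on an event of probability $\pi_0/2$. By fact 2 and Minkowski's inequality, there is a coupling with $\mathbb E|G-Z|^2\le B^2$. As $Z\in A_i$,

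$$R_0(A_i;y)\le\mathbb E|y+G-Z|^2=|y|^2-2y\cdot\mathbb EZ+\mathbb E|G-Z|^2\le|y-m|^2-|m|^2+B^2.$$

Hence $S_0(A_i;m)\le B^2-|m|^2$ for every $i$. Proposition 3(a) now gives

$$\mathbb E\,c^*(G)^2\le|m|^2+S_0(A^*;m)\le|m|^2+k(B^2-|m|^2)\le kB^2.\qquad\square$$

### A.2 Main argument

Put

$$p=\delta/10,\qquad u=\sqrt{2\log(2/p)},\qquad K=3u\sqrt k.$$

Then $u>2.4$ and $\alpha\ge4K/p$. We split the bad event according to the size of $c^*=c^*(X)$. For $r=\sigma2^{-j}$ with $j\ge1$, let

$$E_r=\{r<c^*\le2r,\ c_{\max}\le pr/(2K)\},$$

and let $E_\sigma=\{c^*>\sigma,\ c_{\max}\le p\sigma/(2K)\}$. If $\min\{c^*,\sigma\}>\alpha\,c_{\max}$, then one of these events occurs.

Fix $r\le\sigma$ and put $s=r/K$. Write $X=M_r+sG$ with $G$ independent of $M_r$. Let $P_r$ denote probability conditional on $M_r$. We need two estimates.

**First estimate.** We claim that

$$P_r(c^*\le r/2)<\tfrac12\quad\Longrightarrow\quad P_r(E_r)<p.\tag{2}$$

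Suppose $P_r(E_r)\ge p$. Then $P_r(c_{\max}\le ps/2)\ge p$, so lemma 1 applies to the sets $(A_i-M_r)/s$ with $v=p/2$. By Markov's inequality,

$$P_r(c^*>r/2)\le\frac{4k(u+p/2)^2}{K^2}<\frac12.$$

This proves (2).

**Second estimate.** Let $h$ be a $1$-Lipschitz function of $X$ with $P_r(h\le a)\ge\frac12$. Since $r/2\ge us$, fact 1 gives $P_r(h>a+r/2)\le\frac p2P_r(h>a)$. Rearranging,

$$P_r(h>a+r/2)\le p\,P_r(a<h\le a+r/2).\tag{3}$$

**The top scale.** Let $r=\sigma$. If $P_r(c^*\le r/2)<\frac12$, apply (2). Otherwise $A^*$ is nonempty, so $c^*$ is $1$-Lipschitz, and we apply (3) with $h=c^*$ and $a=r/2$. In both cases $P_r(E_\sigma)\le p$. Hence $P(E_\sigma)\le p$.

**The smaller scales.** Let $r<\sigma$. We may assume that $A^*$ is nonempty, since otherwise $E_r$ is empty. We claim that

$$P_r(E_r)\le3p\,P_r(r/2<c^*\le4r).\tag{4}$$

There are three cases.

1. If $P_r(c^*\le r/2)\ge\frac12$, then (3) gives
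$$P_r(E_r)\le P_r(c^*>r)\le p\,P_r(r/2<c^*\le r).$$
2. If $P_r(c^*\ge3r)\ge\frac12$, then (3) with $h=-c^*$ and $a=-3r$ gives
$$P_r(E_r)\le P_r(c^*<5r/2)\le p\,P_r(5r/2\le c^*<3r).$$
3. Otherwise, $P_r(E_r)<p$ by (2). Also $P_r(c^*>7r/2)\le p$, by (3) with $h=c^*$ and $a=3r$. Therefore $P_r(r/2<c^*\le4r)\ge\frac12-p\ge\frac13$.

This proves (4). Now average (4) over $M_r$ and sum over $r$. Every positive number lies in at most three of the dyadic intervals $(r/2,4r]$, so $\sum_{r<\sigma}P(E_r)\le9p$. The bad event thus has probability at most $10p=\delta$. $\square$

## B Proof of proposition 2

### B.1 Comparison with a halfspace

For $\lambda>0$, write $L(A)=\mathbb E\,e^{-\lambda\operatorname{dist}(G,A)^2/2}$. For a halfspace whose boundary contains the origin, this equals

$$L_0=\tfrac12\big(1+(1+\lambda)^{-1/2}\big).$$

**Lemma 2.** *If $L(A)\ge L_0$, then $e^{-\lambda S_\lambda(A;0)/2}\ge2L(A)-1$.*

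*Proof.* If $L(A)=1$, then $A=\mathbb R^d$ and the claim is trivial. Otherwise, choose $t_0\ge0$ such that $\varphi_0(t)=e^{-\lambda(t-t_0)_+^2/2}$ satisfies $\mathbb E\varphi_0(g)=L(A)$.

Fix $y=h\theta$ with $h\ge0$ and $|\theta|=1$. Let $W$ be a standard Gaussian vector in $\theta^\perp$. Define $\varphi$ and $\chi\ge0$ by

$$\varphi(t)=\mathbb E\,e^{-\lambda\operatorname{dist}(t\theta+W,A)^2/2}=e^{-\lambda\chi(t)^2/2}.$$

By fact 4,

$$\chi(t)=\inf_\nu\Big(\int\operatorname{dist}(t\theta+z,A)^2\,d\nu(z)+\frac2\lambda\operatorname{KL}(\nu\,\|\operatorname{law}W)\Big)^{1/2}.$$

By Minkowski's inequality, each finite expression under the infimum is $1$-Lipschitz in $t$. Hence so is $\chi$.

It follows that $\chi(t)-(t-t_0)_+$ is nonnegative for $t\le t_0$ and nonincreasing for $t\ge t_0$. So for some $t_1\in[t_0,\infty]$, we have $\varphi\le\varphi_0$ below $t_1$ and $\varphi\ge\varphi_0$ above $t_1$.

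Both functions have Gaussian mean $L(A)$. If $t_1=\infty$, they therefore coincide. Otherwise,

$$\mathbb E(\varphi-\varphi_0)(g+h)=e^{-h^2/2}\,\mathbb E\big[(\varphi-\varphi_0)(g)\,(e^{hg}-e^{ht_1})\big]\ge0.$$

Let $J=[-t_0,t_0]$. In either case,

$$R_\lambda(A;y)\le R_\lambda((-\infty,t_0];h)\le R_\lambda(J;h)\le R_\lambda(J;0)+\frac{h^2}{1+\lambda},$$

where the last step is proposition 3(b) in dimension one. Thus $S_\lambda(A;0)\le R_\lambda(J;0)$. The two tails of $J$ contribute equally, so $1-L(J)=2(1-L(A))$. This proves the lemma. $\square$

### B.2 Main argument

Suppose that $L(A_i)\ge L_0$ for every $i$. Proposition 3(a) and lemma 2 give

$$L(A^*)\ge e^{-\lambda S_\lambda(A^*;0)/2}\ge\prod_i(2L(A_i)-1).$$

The factors lie in $(0,1]$, so

$$1-L(A^*)\le2\sum_i(1-L(A_i)).\tag{5}$$

**Part (b).** Translate and rescale so that $X=G$. Fact 1 gives $P(c_i>t)\le P(g>t)$ for $t\ge0$. Hence $L(A_i)\ge L_0$, and (5) holds for every $\lambda>0$.

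For $q<2$, there is a constant $\kappa_q>0$ such that

$$c^q=\kappa_q\int_0^\infty(1-e^{-\lambda c^2/2})\,\lambda^{-1-q/2}\,d\lambda\qquad\text{for all }c\in[0,\infty].$$

Integrating (5) against this weight proves the claim. For $q=2$, divide (5) by $\lambda$ and use monotone convergence as $\lambda\downarrow0$.

**Part (a).** Take $\lambda=3$, so that $L_0=3/4$. For arbitrary convex $A_i$,

$$1-L(A^*)\le4\sum_i(1-L(A_i)).$$

Indeed, either (5) applies or the right side exceeds $1$.

For $r\le\sigma$, write $X=M'+rG$ with $G$ independent of $M'$. Apply the last inequality to the sets $(A_i-M')/r$ and average over $M'$. Since

$$\tfrac34\min\{x,1\}\le1-e^{-3x/2}\le\tfrac32\min\{x,1\}\qquad(x\ge0),$$

we obtain

$$\mathbb E\min\{c^*,r\}^2\le8\sum_i\mathbb E\min\{c_i,r\}^2\qquad\text{for all }r\le\sigma.$$

This is the case $q=2$. The case $q<2$ follows from the identity

$$\min\{c,\sigma\}^q=\frac q2\,\sigma^{q-2}\min\{c,\sigma\}^2+\frac{q(2-q)}2\int_0^\sigma\min\{c,r\}^2\,r^{q-3}\,dr.\qquad\square$$

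## C Proof of proposition 3

Write $\mathcal E_\lambda[\xi]=-\lambda^{-1}\log\mathbb E\,e^{-\lambda\xi}$, with $\mathcal E_0=\mathbb E$. This functional is monotone in $\xi$ and commutes with adding constants. Fix $\lambda>-1$.

### C.1 A curvature bound

**Lemma 3.** *Let $0<\kappa\le1$ and $0<s\le1$. Suppose that $F$ and $Q=\kappa|\cdot|^2/2-F$ are convex. Then $w(x)=\mathcal E_\lambda[F(x+\sqrt sG)]$ satisfies*

$$0\preceq\nabla^2w\preceq\frac{\kappa}{1+\lambda\kappa s}\,I.$$

*Proof.* Put $b=1+\lambda\kappa s$. Since $b>0$, the function $w$ is finite and smooth.

For any convex $\psi$ and real $\eta$, the map $x\mapsto\mathcal E_\eta[\psi(x+\sqrt sG)]$ is convex when it is finite. This follows from fact 3 if $\eta>0$, from Hölder's inequality if $\eta<0$, and from linearity if $\eta=0$. In particular, $w$ is convex.

Completing the square gives

$$w(x)=\text{const}+\frac{\kappa|x|^2}{2b}-\mathcal E_{-\lambda}\big[Q(x/b+\sqrt{s/b}\,G)\big].$$

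The subtracted term is convex by the same observation. This gives the upper bound. $\square$

### C.2 Main argument

Call $V:\mathbb R^d\to[0,\infty)$ *regular* if it is convex, Lipschitz and has a Lipschitz gradient. For $s\in[0,1]$, put $a=a(s)=1+\lambda s>0$ and define

$$F_V(x)=\min_z\Big\{V(z)+\frac{|x-z|^2}2\Big\},\qquad w_V(s,x)=\mathcal E_\lambda[F_V(x+\sqrt sG)],$$

$$U_V(s,m)=\sup_y\Big\{w_V(s,y)-\frac{|y-m|^2}{2a}\Big\}.$$

**Step 1: initial values and growth.** We have $U_V(0,m)=V(m)$. The inequality "$\le$" follows by taking $z=m$, and equality is attained at $y=m+\nabla V(m)$.

If $V$ is $\ell$-Lipschitz, so are $F_V$ and $w_V(s,\cdot)$. Consequently:

- $0\le V-F_V\le\ell^2/2$;
- $|w_V-F_V|$ is bounded, because $|F_V(x+\sqrt sG)-F_V(x)|\le\ell|G|$;
- $0\le U_V-w_V\le a\ell^2/2$.

Thus $U_V-V$ is bounded on $[0,1]\times\mathbb R^d$. The supremum defining $U_V$ can be restricted to $|y-m|\le2a\ell$, so $U_V$ is continuous.

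**Step 2: an equation for $U_V$.** For $s>0$, the function $w=w_V$ is smooth. The heat equation for $e^{-\lambda w}$, or for $w$ itself when $\lambda=0$, gives

$$\partial_sw=\tfrac12\Delta w-\tfrac\lambda2|\nabla w|^2.$$

Let $\nabla V$ be $\beta$-Lipschitz with $\beta>0$. The convex conjugate of $F_V$ is $V^*+|\cdot|^2/2$, which is $(1+1/\beta)$-strongly convex. So lemma 3 applies with $\kappa=\beta/(1+\beta)<1$ and yields

$$0\preceq\nabla^2w\preceq\frac{\kappa}{1+\lambda\kappa s}I\prec\frac1aI.$$

The maximizer $y=y(s,m)$ is therefore unique, and it is smooth by the implicit function theorem. It satisfies

$$\nabla U_V(s,m)=\nabla w(s,y)=\frac{y-m}{a}.$$

Differentiating in $m$ gives

$$H:=\nabla^2U_V=\nabla^2w\,(I-a\nabla^2w)^{-1}\succeq0,\qquad\nabla^2w=H(I+aH)^{-1}.$$

In the time derivative, the gradient terms cancel:

$$\partial_sU_V=\partial_sw+\frac{\lambda|y-m|^2}{2a^2}=\tfrac12\Delta w=\tfrac12T_a(H),\tag{6}$$

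where $T_a(H)=\operatorname{tr}\,H(I+aH)^{-1}$.

**Step 3: comparison.** Let $V_1,\dots,V_k$ be regular and put $V=\sum_iV_i$. We claim that

$$U_V\le\sum_iU_{V_i}\qquad\text{on }[0,1]\times\mathbb R^d.\tag{7}$$

By step 1, the difference $D=U_V-\sum_iU_{V_i}$ is bounded and continuous, and it vanishes at $s=0$. Suppose that it is positive somewhere. For small $\varepsilon>0$, the function

$$D(s,m)-\varepsilon|m|^2/2-\varepsilon\, d\, s$$

then attains a positive maximum at a point with $s>0$. At that point,

$$\partial_sD\ge\varepsilon d,\qquad\nabla^2U_V\preceq\sum_i\nabla^2U_{V_i}+\varepsilon I.$$

All these Hessians are positive semidefinite. By (6) and fact 5,

$$2\,\partial_sU_V\le\sum_iT_a(\nabla^2U_{V_i})+T_a(\varepsilon I)\le2\sum_i\partial_sU_{V_i}+\varepsilon d.$$

Hence $\partial_sD\le\varepsilon d/2$, a contradiction. This proves (7).

**Step 4: passage to sets.** Let

$$V_i^n=n\Big(\sqrt{1+c_i^2}-1\Big),\qquad V^n=\sum_iV_i^n.$$

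Each $V_i^n$ is convex. Its gradient is $n\omega/\sqrt{1+|\omega|^2}$, where $\omega(x)=x-\operatorname{proj}_{A_i}(x)$ is $1$-Lipschitz. So $V_i^n$ is regular.

Since $V_i^n$ vanishes on $A_i$, we have $F_{V_i^n}\le c_i^2/2$. Hence $2U_{V_i^n}(1,m)\le S_\lambda(A_i;m)$. By (7), for every $y$,

$$2w_{V^n}(1,y)-\frac{|y-m|^2}{1+\lambda}\le\sum_iS_\lambda(A_i;m).\tag{8}$$

The sequence $F_{V^n}(x)$ is nondecreasing and at most $c^*(x)^2/2$. If its limit is finite, the minimizers are bounded and all their limit points lie in $A^*$. Therefore $F_{V^n}\uparrow(c^*)^2/2$, also when $A^*$ is empty.

By dominated convergence for $\lambda>0$, and monotone convergence otherwise, $2w_{V^n}(1,y)\to R_\lambda(A^*;y)$. Passing to the limit in (8) and taking the supremum over $y$ proves part (a).

**Step 5: symmetric sets.** Let $F=\operatorname{dist}(\cdot,A)^2/2$. Both $F$ and

$$|x|^2/2-F(x)=\sup_{z\in A}\{x\cdot z-|z|^2/2\}$$

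are convex. By lemma 3 with $\kappa=s=1$, the function $R_\lambda(A;y)-|y|^2/(1+\lambda)$ is concave in $y$. If $A=-A$, it is also even, so its maximum is at $y=0$. Thus $S_\lambda(A;0)=R_\lambda(A;0)$.

For symmetric $A_i$, part (a) with $m=0$ now reads $R_\lambda(A^*;0)\le\sum_iR_\lambda(A_i;0)$. Multiplying by $-\lambda/2$ and exponentiating proves part (b). $\square$

## D Other Prerequisites

**Fact 1 (Gaussian isoperimetry; Borell, 1975).** Let $X\sim N(\mu,s^2I)$ and let $h$ be $1$-Lipschitz. If $P(h(X)\le a)=\Phi(b)$, then $P(h(X)\le a+ts)\ge\Phi(b+t)$ for all $t\ge0$. If $b\ge0$, then $\Phi(-b-t)\le e^{-t^2/2}\Phi(-b)$, and hence

$$P(h(X)>a+ts)\le e^{-t^2/2}P(h(X)>a).$$

**Fact 2 (Talagrand, 1996).** If $Y$ is distributed as $G$ conditioned on an event of probability $p>0$, there is a coupling with $\mathbb E|G-Y|^2\le2\log(1/p)$.

**Fact 3 (Prékopa, 1973).** Marginals of log-concave functions are log-concave.

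**Fact 4 (Gibbs variational principle).** For a probability measure $\mu$ and a measurable $\xi\ge0$,

$$-\log\int e^{-\xi}d\mu=\inf_\nu\Big\{\int\xi\,d\nu+\operatorname{KL}(\nu\|\mu)\Big\},$$

where the infimum is over probability measures $\nu$.

**Fact 5 (cf. Rotfel'd, 1969).** For $a>0$, the map $T_a$ is monotone and subadditive on positive semidefinite matrices.

Monotonicity follows from $aT_a(H)=d-\operatorname{tr}(I+aH)^{-1}$. For subadditivity, put $N=(I+aH+aH')^{-1}$. Then $N\preceq(I+aH)^{-1}$ and $N\preceq(I+aH')^{-1}$, so

$$T_a(H+H')=\operatorname{tr}HN+\operatorname{tr}H'N\le T_a(H)+T_a(H').$$
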